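# Logarithmic-Time Synchronization of Identical Pulse-Coupled Oscillators over All Rooted Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ pulse-coupled oscillators that exchange instantaneous pulses over a rooted digraph. The stochastic resetting algorithm of Javed, Poveda and Chen synchronizes them with network-independent tuning, but its time bound is at least exponential in $N^2$. We present a network-independent algorithm in which each agent stores one random firing threshold besides its phase. On every rooted digraph, and from every initial state, it makes identical oscillators fire in exact unison after an expected time of at most $9\ln N+19$ periods. The common firing interval has a jitter that can be chosen arbitrarily small, and a second kind of pulse removes it. The order $\log N$ is optimal among algorithms with a fixed absolute refractory period. The algorithm also synchronizes nonidentical oscillators almost surely, up to a period mismatch that does not depend on the network, and it remains logarithmic for polynomially small mismatch. Finally, we answer an open question on deterministic resetting. A memoryless deterministic rule, tuned with an upper bound on $N$, achieves global asymptotic synchronization on all rooted digraphs. Rules with a continuous backward branch cannot avoid this dependence on $N$.

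## 1 Introduction

A pulse-coupled oscillator (PCO), or agent, has a phase $\tau_i\in[0,1]$. With time measured in periods, the phase obeys
$$
\dot\tau_i=1,\qquad \tau_i=1\implies\tau_i^+=0. \tag{1}
$$
At each reset the agent *fires*, sending a pulse to its out-neighbors in a digraph $\mathcal G$. Under *binary resetting* with parameter $r>0$, a receiver $j$ responds by
$$
\tau_j^+=0\ \text{ if }\tau_j<r,\qquad \tau_j^+=1\ \text{ if }\tau_j>r. \tag{2}
$$
In the second case it relays the pulse at once. As in [1–3], pulses have no delay throughout this paper.

Global synchronization is possible only if $\mathcal G$ has a root. On every rooted digraph, delay-advance rules synchronize phases that start in a half circle [4]. Deterministic global results are known for cycles and trees [5–7], and stochastic ones for connected graphs and strongly connected digraphs [8,9]. Rule (2) synchronizes strongly connected digraphs within one period, provided that $r<1/N$ [3].

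Javed, Poveda and Chen [1] set out to remove this dependence on $N$ and to cover all rooted digraphs. They showed that (2) works for any $r$ on rooted acyclic digraphs, and that it fails for every $r$ on a certain rooted digraph. By transmitting pulses at random, they then obtained almost sure synchronization on all rooted digraphs. Two issues remained. First, although the tuning of that algorithm is scalable, its bound on the expected synchronization time is at least exponential in $N^2$. Second, it was not known whether any deterministic resetting algorithm handles all rooted digraphs. This question is posed explicitly in [2].

This paper addresses both issues. Its contributions are as follows.

1. The main result, Theorem 2, gives a stochastic algorithm with network-independent parameters. Identical oscillators on any rooted digraph synchronize exactly in expected time at most $9\ln N+19$, whatever the depth of the digraph. They then fire together at random intervals in $[1-\varepsilon,1+\varepsilon]$, where $\varepsilon$ can be chosen arbitrarily small. Corollary 1 obtains period exactly one by using a second kind of pulse.

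2. Theorem 2 also proves uniform global asymptotic stability in probability when the periods differ by a factor of up to $1+\varepsilon/4$. This margin does not depend on the network. The logarithmic time bound is proved for mismatch $O(N^{-3}\log^{-2}N)$.

3. Theorem 3 shows that every anonymous algorithm with a fixed absolute refractory period needs time $\Omega(\log N)$, even with unlimited memory and knowledge of $N$.

4. Theorem 1 gives a deterministic memoryless rule that synchronizes every rooted digraph asymptotically when $r\le 1/(4N)$. Proposition 1 shows that a continuous backward branch must have length $O(1/N)$.

The stochastic algorithm elects a pacemaker, and several of its ingredients have precedents. In the beeping protocol of Vacus and Ziccardi [10], leaders resign when they hear a relayed signal. That protocol takes $O(D^2\log N)$ rounds on an undirected graph of diameter $D$. Instantaneous broadcast permits election in $O(\log N)$ rounds [11,12]. These results assume common rounds, undirected links and a prescribed initial state, none of which is available here. Randomized timeouts that are suppressed by a faster leader appear in Raft [13], and they resemble overdrive suppression in cardiac pacemakers [14]. Our analysis rests on two facts that hold on any digraph: refractory agents cannot make others time out (Lemma 5), and each superfluous pacemaker is eliminated at a constant rate (Lemmas 6 and 8).

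Section 2 collects preliminaries. Sections 3 and 4 treat deterministic and stochastic algorithms, and Section 5 concludes.

**Notations.** For $\tau\in[0,1]^N$, let $V(\tau)$ be the length of the shortest arc of $\mathbb R/\mathbb Z$ that contains all the $\tau_i$. The function $V$ is continuous and vanishes exactly on
$$
\mathcal A_s:=\{c\mathbf 1_N:c\in[0,1]\}\cup\{0,1\}^N .
$$

## 2 Preliminaries

### 2.1 Digraphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph without self-arcs on $\mathcal V=\{1,\dots,N\}$, where $N\ge2$. An edge $(i,j)$ carries pulses from $i$ to $j$. A *root* is a vertex from which every vertex is reachable, and $\mathcal G$ is *rooted* if it has one. A vertex from which a root is reachable is itself a root. In particular, roots receive pulses only from roots.

### 2.2 Hybrid Systems with Random Inputs

We use systems of the form [15,16]
$$
x\in C,\ \ \dot x=f(x);\qquad x\in D,\ \ x^+\in G(x,v).
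$$
A fresh independent copy of the random input $v$ is drawn at each jump. Deterministic systems have no input. Solutions are indexed by pairs $(t,\ell)$, where $\ell$ counts jumps. Selections from $G$ are arbitrary but causal: they may depend on past and current inputs, and not on future ones.

In each system constructed below, $C$ and $D$ are compact, $f$ is constant, and $G$ has a compact graph and is nonempty on $D$. Hence the basic conditions of [15,16] hold. Agents fire one at a time, and simultaneous firings may occur in any order. An *instant* is a time $t$ at which some agent fires. All solutions are taken to be maximal.

### 2.3 Stability Notions

Our state spaces are compact, so Lagrange stability is automatic. A compact set $\mathcal A$ is *uniformly globally asymptotically stable* (UGAS) if for each $\nu>0$ there are $\delta,\gamma>0$ such that:

- solutions that start within $\delta$ of $\mathcal A$ stay within $\nu$ of it;
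- all solutions are within $\nu$ of $\mathcal A$ whenever $t+\ell\ge\gamma$.

The set is *UGAS in probability* (UGASp) if, for each $\nu,p>0$, one can choose $\delta$ and $\gamma$ so that each property holds with probability at least $1-p$, for every random solution concerned.

## 3 Deterministic Resetting Algorithms

### 3.1 Well-Posed Model

We modify (2) only on the upper half of the interval. For $0<r<1/2$, let
$$
\mathcal P(\tau)=\begin{cases}0,&0\le\tau<r,\\ 1,&r<\tau<1/2,\\ 1-r(1-\tau),&1/2<\tau\le1,\end{cases} \tag{3}
$$
with both one-sided limits allowed at $r$ and at $1/2$. The system $\mathcal H_D(r,\mathcal G)$ flows by (1) on $[0,1]^N$. At a jump, one agent with phase $1$ resets to $0$, and each of its out-neighbors applies $\mathcal P$.

Two firings of the same agent are at least $r$ apart. Thus $\ell\le N(t/r+1)$, and solutions are defined for all $t\ge0$.

### 3.2 A Negative Result

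The travelling waves used in [1,5] obstruct every fixed rule with a continuous backward branch.

**Proposition 1.** *Suppose that all agents use a phase update rule that agrees on $[0,\rho]$, $0<\rho<1$, with a continuous function $B$ satisfying $0\le B(\tau)\le\tau$. If $N\ge1+1/\rho$, then the directed $N$-cycle has a solution that does not converge to $\mathcal A_s$.*

**Proof:** By the intermediate value theorem, there is $\delta\in(0,\rho]$ with $(N-1)\delta+B(\delta)=1$. Since $N\ge3$, we have $\delta\le1/2$. Let $i+1$ be the in-neighbor of $i$, modulo $N$, and let agent $i$ fire at the times $i\delta+N\delta\mathbb Z$.

Each agent receives its pulse at phase $\delta$, and reaches $1$ after a further time $1-B(\delta)=(N-1)\delta$. This schedule is therefore a solution. Whenever $i$ fires, agent $i+1$ has phase $1-\delta$, so $V\ge\delta$. ∎

### 3.3 Positive Result on All Rooted Digraphs

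**Theorem 1.** *Let $\mathcal G$ be rooted and $0<r\le1/(4N)$. Then $\mathcal H_D(r,\mathcal G)$ renders $\mathcal A_s$ UGAS. For every solution and every integer $n\ge0$,*
$$
V(\tau(t,\ell))\le (N-1)\,r\,\bigl(1-r^{N^3}\bigr)^n\qquad\text{for all }t\ge2+nN. \tag{4}
$$

**Remark 1.** Any prescribed accuracy is reached within two periods if $r$ is small enough. The subsequent rate in (4) is very slow, and finite-time convergence is not claimed. The second step of the proof follows the arc-contraction approach of [4], although (3) does not satisfy the hypotheses of that paper.

**Lemma 1.** *Under the hypotheses of Theorem 1, every solution enters $[0,(N-1)r]^N$ before time $2$.*

**Proof:** At each positive instant, some agent reaches $1$ by flowing. A pulse received below phase $1/2$ returns an agent to $0$, either directly or by making it fire. Hence an agent needs more than $1/2$ time unit after a firing to reach $1$ by flowing. It follows that a closed interval of length $1/2$ contains at most $N$ positive instants.

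Call a maximal run of consecutive instants with gaps at most $r$ a *burst*. Since $Nr\le1/4$, a burst contains at most $N$ positive instants and lasts at most $1/4$.

Some root fires during $[1/2,3/2]$, because roots flow freely as long as no root fires. The burst containing this firing starts no earlier than $1/4>r$. Therefore all phases exceed $r$ when it starts.

Suppose that $i$ fires in this burst and $(i,j)\in\mathcal E$. Consider the first pulse that $j$ receives in the burst. Either $j$ has already fired in the burst, or its phase exceeds $r$. In the latter case, (3) makes it fire within time $r/2$, and so within the same burst.

Starting from the root, we conclude that every agent fires in this burst. The burst lasts at most $(N-1)r$ and ends by time $7/4$, which proves the claim. ∎

**Proof of Theorem 1:** If $V\le1/4$, each receiver moves toward the sender along the shortest covering arc. Thus $V$ cannot increase once it is at most $1/4$, and $\mathcal A_s$ is stable. It remains to prove (4), which gives uniform attractivity.

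*Rounds.* Start from the state given by Lemma 1. Let $z_j=t+1-\tau_j$ be the scheduled firing time of $j$. Let $m$ and $M$ be the least and greatest of these times, so that $M-m\le1/4$. Until $j$ fires, a pulse received at time $t$ changes its schedule by
$$
z_j^+=t+r(z_j-t). \tag{5}
$$
Hence each agent has a first firing time $f_j\in[m,M]$. Call this stage a *round*.

An agent that has fired cannot reach $1$ by flowing again in the same round. So every instant of the round is one of the $f_j$, and each agent receives at most $N^2$ pulses in it. After an agent has fired, each further pulse returns it to $0$. Its next scheduled time is therefore $1+y_j$, where $y_j\in[m,M]$ is the last time in the round at which it fires or receives a pulse.

Subtract $1$ from all times after each round, and number the rounds from $0$. The intervals spanned by the schedules are then nested. Let $m$ and $M$ refer to round $0$, and let $m_R$ be the least scheduled time of a root at the start of that round.

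*The upper endpoint.* For each edge $(i,j)$, either $f_j\le f_i$ or (5) applies at time $f_i$. In both cases,
$$
M-f_j\ge(1-r)(M-f_i).
$$
Some root fires by time $m_R$, and $(1-r)^{N-1}\ge3/4$. Thus round $0$ lowers the upper endpoint by at least $\frac34(M-m_R)$.

*The lower endpoint.* Put $\kappa=r^{N^2}$. We claim that an agent $j$ at distance $d$ from the set of roots satisfies
$$
f_j-m\ge\kappa^d(m_R-m)
$$
in every round numbered $d$ or higher. For $d=0$, this holds because roots hear only roots, so that no root fires before $m_R$ in any round.

For $d\ge1$, an in-neighbor at distance $d-1$ fires in the preceding round. By induction, $j$ begins the current round with $z_j-m\ge\kappa^{d-1}(m_R-m)$. Each pulse arrives at a time $t\ge m$, so (5) gives $z_j^+-m\ge r(z_j-m)$. There are at most $N^2$ pulses, and the claim follows.

After $N$ rounds, the width of the interval has therefore decreased by at least
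$$
\tfrac34(M-m_R)+\kappa^{N-1}(m_R-m)\ge r^{N^3}(M-m).
$$
Iterating this estimate proves (4). ∎

## 4 Stochastic Resetting Algorithms

Lemma 1 depends on a silence of length $r$ across the whole network. If $r$ is fixed and $N$ is large, such a silence need not occur. The next algorithm instead reduces the number of agents that fire on their own initiative.

### 4.1 Well-Posed Stochastic Hybrid Model

Let agent $i$ have period $T_i\in[1,1+\eta]$, so that $\eta=0$ describes identical oscillators. We assume
$$
0<\varepsilon\le1/10,\qquad 0<r\le\varepsilon/2,\qquad 0\le\eta\le\varepsilon/4. \tag{6}
$$
None of these conditions involves the network. Set
$$
I_0=[1-\varepsilon,1+\varepsilon],\qquad I_1=[1+2\varepsilon,1+4\varepsilon].
$$
Each agent stores a threshold $\theta_i\in I_0\cup I_1$. It is a *pacemaker* if $\theta_i\in I_0$, and a *follower* otherwise. Its phase grows at rate $1/T_i$ and resets to $0$ whenever it fires. There are three rules.

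- An agent that reaches its threshold fires *spontaneously* and draws a new threshold uniformly from $I_0$.
- An agent that receives a pulse at a phase above $r$ is *triggered*. It fires at once and draws a new threshold uniformly from $I_1$.
- An agent ignores pulses received at a phase below $r$.

To order simultaneous events, let a flag $\sigma_i\in\{0,1\}$ mark a pending triggered firing. The state space $X$ consists of all $x=(\tau,\theta,\sigma)$ with $0\le\tau_i\le\theta_i$ for each $i$. Define
$$
C=\{x\in X:\sigma=0\},\qquad D_i=\{x\in X:\sigma_i=1\text{ or }\tau_i=\theta_i\},\qquad D=\bigcup_iD_i .
$$
Only $\tau$ changes during flows. The input $v$ is uniform on $I_0^N$. A jump selects an agent $i$ with $x\in D_i$ and sets
$$
\tau_i^+=0,\qquad\theta_i^+=v_i+3\varepsilon\sigma_i,\qquad\sigma_i^+=0 .
$$
It also sets $\sigma_j^+=1$ for each out-neighbor $j$ with $\tau_j>r$. If $\tau_j=r$, the flag may be either set or left unchanged. We denote this system by $\mathcal H_S(\varepsilon,r,\mathcal G)$.

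We will use the constants
$$
a=1-\varepsilon,\quad b=(1+\eta)(1+\varepsilon),\quad K=(1+\eta)(1+4\varepsilon),\quad\bar r=(1+\eta)r .
$$
From (6), we have $b<1.13$, $K<1.5$, and
$$
b<1+2\varepsilon,\qquad \bar r+\eta(1+\varepsilon)<\varepsilon,\qquad \bar r+b-a<a. \tag{7}
$$
If undisturbed, a pacemaker waits between $a$ and $b$ from one firing to the next, and a follower waits between $1+2\varepsilon$ and $K$. Firings of one agent are at least $r$ apart. Thus solutions are defined for all $t\ge0$, and for $H\ge1$ the interval $[0,H]$ contains at most $J:=2NH/r$ jumps.

### 4.2 Global Synchronization in Logarithmic Time

Call $T_i\tau_i$ the *age* of agent $i$. A state is *locked* if $\sigma=0$, all ages are equal, and there is exactly one pacemaker, which is a root. Let $\mathbf T^*$ be the first time at which a solution is locked.

Let $\mathcal A$ consist of the locked states together with the following intermediate states of a common firing. There is exactly one pacemaker $s$, which is a root. For some set $F$ with $s\in F\ne\mathcal V$, the ages are $0$ on $F$ and have a common value in $[a,b]$ outside $F$. The flagged agents are exactly the out-neighbors of $F$ outside $F$. The set $\mathcal A$ is compact.

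**Theorem 2.** *Let $\mathcal G$ be rooted and let (6) hold. The following statements apply to every random solution of $\mathcal H_S(\varepsilon,r,\mathcal G)$, from every initial state in $X$.*

*(a) The set $\mathcal A$ is UGASp, and $\mathbf T^*<\infty$ almost surely. After $\mathbf T^*$, all agents fire at exactly the same times.*

*(b) For every integer $k\ge0$, with $H_k=8+1.2k$,*
$$
\mathbb P(\mathbf T^*>H_k)\le N\Bigl(\frac78\Bigr)^k+\frac{2\eta N^3H_k^2}{r\varepsilon}. \tag{8}
$$

*(c) If $\eta=0$, then $\mathbb E[\mathbf T^*]\le9\ln N+19$. If $k=\lceil7.5\ln(4N)\rceil$ and $\eta\le r\varepsilon/(8N^3H_k^2)$, then $\mathbb E[\mathbf T^*]\le2H_k$.*

**Remark 2.** For $\eta=0$, the bound does not depend on $\varepsilon$ or $r$. For example, one million identical agents lock within $144$ periods on average, on any rooted digraph. Their phases then coincide between firings, and the firing intervals are uniform on $I_0$.

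We first establish several lemmas, all under the hypotheses of Theorem 2.

**Lemma 2.** *The set $\mathcal A$ is forward invariant, and after $\mathbf T^*$ all agents fire at every instant.*

**Proof:** From a locked state, the pacemaker $s$ reaches its threshold first, since $b<1+2\varepsilon$. The common age is then at least $a>\bar r$, so every agent that has not yet fired accepts a pulse. Agents that have fired have phase $0$ and ignore further pulses.

With $F$ the set of agents that have fired, the states visited are intermediate states. Since $s$ is a root, some agent is flagged as long as $F\ne\mathcal V$. When $F=\mathcal V$, the state is locked again. ∎

**Lemma 3.** *The set $\mathcal A$ is Lyapunov stable, uniformly over all input sequences.*

**Proof:** For small $\delta$, a state within $\delta$ of $\mathcal A$ has the same flags and the same pacemaker as a nearest point of $\mathcal A$. The strict inequalities used in Lemma 2 remain valid. The solution thus completes any common firing in progress, flows until $s$ fires, and performs one full common firing. It is then locked. Until that moment, its ages differ by $O(\delta)$ from those of a point of $\mathcal A$ with the same thresholds and flags. ∎

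Each firing creates a *deadline*, namely the time at which the agent would reach its new threshold if undisturbed. Call a sample path *$H$-regular* if no two deadlines created by different firings in $[0,H]$ are at a distance belonging to $\{0\}\cup[r,\bar r]$.

**Lemma 4.** *Almost surely, all deadlines are distinct. For $H\ge1$, the probability that a path is not $H$-regular is at most $2\eta N^3H^2/(r\varepsilon)$.*

**Proof:** Condition on the past before a jump, which determines its time $t$. If agent $i$ is selected, the new deadline is $t+T_i(v_i+3\varepsilon\sigma_i)$. For each fixed $i$, this quantity has a density bounded by $1/(2\varepsilon)$.

It therefore equals a given earlier deadline with probability zero. Its distance from that deadline lies in $[r,\bar r]$ with probability at most $\eta r/\varepsilon$. Sum over the $N$ possible selections and the at most $J^2/2$ pairs of jumps. ∎

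The next lemma says that a path which has carried a pulse cannot remain silent beyond the next firing of its first vertex. Any pulse that blocks such a path has itself travelled along the rest of it.

**Lemma 5.** *On an $H$-regular path, let $t\in(K,H]$ be an instant.*

*(a) Exactly one agent, called the source, fires spontaneously at $t$. Every other agent that fires at $t$ becomes a follower, and is reached from the source by a path of agents that fire at $t$.*

*(b) Suppose that all agents of a directed path fire at $t$, and that the first of them fires again at $t'\in(t,H]$. Then all of them fire in $(t,t']$.*

*(c) If the deadline $d$ created by the source satisfies $d\le H$, then every agent that fires at $t$ fires again in $(t,d]$.*

*(d) No follower becomes a pacemaker during $(3,H]$.*

**Proof:** (a) Every agent has fired by time $K$, so later spontaneous firings occur at deadlines. These are distinct. All flags vanish during the flow preceding $t$. Hence the first firing at $t$ is spontaneous, and each subsequent one is triggered by an earlier firing at $t$.

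(b) By induction along the path, it suffices to consider one edge $(i,j)$, with $t'$ the next firing time of $i$. We have $t'-t\ge r$. Both instants are deadlines, so regularity gives $t'-t>\bar r$. If $j$ has not fired again when this pulse arrives, its phase exceeds $r$, and it fires at $t'$.

(c) The source fires again by time $d$. Apply (b) to the paths in (a).

(d) Suppose that a follower reaches its threshold at a time $t'\in(3,H]$. Its preceding firing occurred at a time $t\ge t'-K>K$, and $t'-t\ge1+2\varepsilon>b$. The source at $t$ created a deadline no later than $t+b<t'$. By (c), the follower fired in $(t,t')$, which is a contradiction. ∎

Call a spontaneous firing of an agent $s$ at a time $t>4$ a *trial* of $s$. The trial is *complete* if every agent from which $s$ is reachable fires at $t$.

If the trial is incomplete, there is a path
$$
u\to i_1\to\dots\to i_m=s \tag{9}
$$
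such that $i_1,\dots,i_m$ fire at $t$ and $u$ does not. Choose this path by a fixed rule that depends only on $s$ and the set of agents firing at $t$. If $u$ fires in $(t+\bar r-a,\;t+\bar r]$, call the last such time the *rival instant*. The source of the rival instant differs from $s$, because spontaneous firings of $s$ are at least $a$ apart.

We say that the trial *fails* if it is incomplete, it has a rival instant, and
$$
w-w'<\varepsilon .
$$
Here $w$ is the threshold drawn by $s$ at $t$, and $w'$ is the threshold drawn by the source of the rival instant.

**Lemma 6.** *On an $H$-regular path, suppose that a trial of $s$ at time $t\le H-b$ does not fail. Then either $s$ becomes a follower by time $t+b$, or $s$ is a root and all other roots become followers at $t$.*

**Proof:** If the trial is complete, every root fires at $t$. By Lemma 5(a), the roots are reachable from $s$. Thus $s$ is a root, and the other roots become followers.

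Suppose that the trial is incomplete. Let $t_u$ be the last firing time of $u$ not exceeding $t+\bar r$. Then $t_u>4-K>K$. Let $d$ be the deadline created by the source at $t_u$. If there is no rival instant, (7) gives
$$
d\le t+\bar r-a+b<t+a\le t+w .
$$
Otherwise $t_u$ is the rival instant and $w-w'\ge\varepsilon$, so (7) gives
$$
d\le t+\bar r+(1+\eta)w'<t+w'+\varepsilon\le t+w .
$$
In both cases, $d$ strictly precedes the deadline $t+T_sw\le H$ of $s$.

By Lemma 5(c) and the choice of $t_u$, agent $u$ fires at some time $t'\in(t+\bar r,d]$. Agent $i_1$ either has fired again before this pulse arrives or is triggered by it. Applying Lemma 5(b) to the rest of (9) shows that $s$ fires in $(t,t']$. This firing precedes its deadline, so $s$ is triggered and becomes a follower. ∎

**Lemma 7.** *On an $H$-regular path, let $4\le\bar t\le H-3b$. Suppose that each agent which is a pacemaker at time $\bar t$ has had a trial that did not fail. Then $\mathbf T^*\le\bar t+3b$.*

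**Proof:** By Lemmas 5(d) and 6, any pacemaker remaining at time $\bar t+b$ is a root, and all other roots are followers. Hence at most one pacemaker remains. At least one remains, namely the source of the latest instant.

This root is the source of every later instant up to $H$. The next two instants therefore occur by time $\bar t+3b$ and are at least $a>\bar r$ apart. At the second one, every phase exceeds $r$. All agents then fire, and the resulting state is locked. ∎

To estimate the probability of failure, we must account for the fact that the rival is selected by the dynamics. The key is that its threshold has had no effect at the time of selection.

Let $w_n$ be the input component, at the first jump of the $n$th instant after time $3$, of the least-numbered agent that has reached its threshold. Both the jump and the agent are determined before the input is drawn. Hence $w_1,w_2,\dots$ are independent and uniform on $I_0$, and they are independent of the history up to time $3$.

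Define a *reference process*, started from the state after all jumps up to time $3$, as follows:

- followers never fire spontaneously;
- a pulse is accepted exactly when the receiver's phase exceeds $r$;
- the source of the $n$th instant receives the threshold $w_n$;
- the process stops if two pacemakers reach their thresholds together.

Given the starting state, its instants, sources and sets of firing agents are functions of $(w_n)$ alone. On an $H$-regular path, they agree with those of the actual solution on $(3,H]$. This follows from Lemma 5(a) and (d), and from the fact that regularity excludes pulses at phase exactly $r$ in that interval.

**Lemma 8.** *Fix an agent $s$. In the reference process, the probability that $s$ has at least $k$ trials and that its first $k$ trials all fail is at most $(7/8)^k$.*

**Proof:** Condition on the starting state. Denote the event in question by $E_k$, and the instants by $t_1<t_2<\cdots$. Rival instants are later than time $3$, so they belong to this list.

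For $n\ne n'$, let $B_{n,n'}$ be the event that $E_{k-1}$ holds and that the $k$th trial of $s$ occurs at $t_n$, is incomplete, and has rival instant $t_{n'}$. These events are disjoint.

We claim that changing $w_n$ and $w_{n'}$ within $I_0$ preserves $B_{n,n'}$. A threshold drawn at time $t$ has no effect on the firings before $t+a$. On $B_{n,n'}$, both $t_n+a$ and $t_{n'}+a$ exceed $t_n+\bar r$. Thus the firing history through $t_n+\bar r$, which determines the trial and its rival instant, is unchanged.

Earlier trials of $s$ occurred by time $t_n-a$. They involve only thresholds drawn by time $t_n-a+\bar r$, which precedes both $t_n$ and $t_{n'}$. So $E_{k-1}$ is also preserved, proving the claim.

It follows that $B_{n,n'}$ is independent of $(w_n,w_{n'})$. Two independent uniform variables on $I_0$ satisfy $w-w'<\varepsilon$ with probability $7/8$. Therefore
$$
\mathbb P(E_k)=\frac78\sum_{n\ne n'}\mathbb P(B_{n,n'})\le\frac78\,\mathbb P(E_{k-1}).\qquad\blacksquare
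$$

**Proof of Theorem 2:** *Part (b).* Take $H=H_k$ and $\bar t=4+kb$, so that $\bar t+3b\le H$. On an $H$-regular path, a pacemaker at time $\bar t$ has been a pacemaker since time $3$. It has therefore had at least $k$ trials.

By Lemma 7, if $\mathbf T^*>H$, then either the path is not $H$-regular or the first $k$ trials of some agent all fail in the reference process. Lemmas 4 and 8 now give (8).

*Part (c).* Let $\eta=0$ and $k_0=\lceil\ln N/\ln(8/7)\rceil$. Then
$$
\mathbb E[\mathbf T^*]\le8+1.2\sum_{k\ge0}\min\{1,N(7/8)^k\}\le8+1.2(k_0+8)\le9\ln N+19 .
$$
Under the second hypothesis in (c), each term of (8) is at most $1/4$. Conditional on the past, the continuation of a solution is again a solution driven by fresh inputs. Since (8) holds from every state, $\mathbb P(\mathbf T^*>nH_k)\le2^{-n}$ for all $n$. Hence $\mathbb E[\mathbf T^*]\le2H_k$.

*Part (a).* By Lemmas 2 and 3 and the same restart argument, it suffices to bound $\mathbb P(\mathbf T^*\le H)$ below by a positive constant, uniformly over solutions, for one value of $H$. Take $H=3N+7$ and $h=2r/3$.

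Call the input at a jump at time $t$ *favorable* if the following conditions hold for every agent $i$:

- $v_i\in[1+\varepsilon/2,1+\varepsilon]$ when $t\in(3i,3i+3]$, and $v_i\in[1-\varepsilon,1-\varepsilon/2]$ otherwise;
- the prospective deadline $t+T_i(v_i+3\varepsilon\sigma_i)$ is within $h/8$ of $h\mathbb Z$.

The first condition leaves an interval of deadlines of length at least $\varepsilon/2\ge3h/2$. This contains a subinterval of length $h/4$ on which the second condition holds. Given the past, an input is therefore favorable with probability at least $(r/(13\varepsilon))^N$. Consequently, all inputs up to time $H$ are favorable with probability at least $(r/(13\varepsilon))^{NJ}$.

On this event, the difference of any two deadlines is within $h/4$ of $h\mathbb Z$. It thus avoids $[r,\bar r]\subset[1.5h,1.54h]$. Since deadlines are almost surely distinct, the path is almost surely $H$-regular.

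Let $s$ be a pacemaker at time $\bar t=3N+3$. It had a trial in $(3s+1,3s+1+b]$. Both this trial and its rival instant, if there is one, lie in $(3s,3s+3]$. The first condition then gives $w-w'\ge\varepsilon$, so the trial did not fail. Lemma 7 yields $\mathbf T^*\le H$. ∎

### 4.3 Exactly Periodic Clocks

For identical oscillators, the jitter can be removed with a second kind of pulse. Give each agent an additional clock $\phi_i\in[0,1]$ obeying (1), and use the following rules.

- When its clock resets, an agent emits a *clock pulse* if it is a pacemaker or is marked. It then clears its mark.
- An agent ignores a clock pulse if $\phi_i<r$ and it emitted a clock pulse at its last clock reset. Otherwise it sets $\phi_i^+=1$ and marks itself.

An agent that emitted at its last reset may respond in either way at $\phi_i=r$. Marks are allowed only in states with $\phi_i=1$. These rules keep the jump map closed, and they permit at most one clock pulse per agent in any interval shorter than $r$.

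**Corollary 1.** *Let $\mathcal G$ be rooted and let (6) hold with $\eta=0$. The augmented system renders the set $\{\phi\in\mathcal A_s\}$ UGASp. From every initial state, the clocks become and remain exactly synchronized, with period one, after an expected time of at most $9\ln N+21$.*

**Proof:** A clock update only copies the sender's position on the circle. Hence $V(\phi)$ never increases, which proves stability. For the same reason, clock jumps occur in a countable set of times fixed by the initial state. Almost surely this set contains no deadline. The clocks do not act on $x$, so the proof of Theorem 2 applies unchanged.

After $\mathbf T^*$, only the pacemaker can emit the first clock pulse at any given time. Clock pulses therefore occur only at its clock resets, which are one period apart. At the second such reset, no agent has emitted within the preceding $r$ time units. Each agent reached by a clock pulse thus emits one. The pacemaker is a root, so all clocks reset together, by time $\mathbf T^*+2$. The conclusions follow from Theorem 2. ∎

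### 4.4 A Matching Lower Bound

Consider any algorithm in which all agents run the same time-invariant program with independent random choices. The program may use arbitrary memory and may depend on $N$. Every combination of agent states is an admissible initial state.

The algorithm has an *absolute refractory period* $r$ if an agent that fires at time $t$ neither fires nor is affected by pulses during $(t,t+r)$. The system $\mathcal H_S$ with $\eta=0$ has this property. Rules (2) and (3) do not, since they respond to pulses at small phases.

**Theorem 3.** *For every algorithm with absolute refractory period $r$ and every $N\ge2$, there are a rooted digraph on $N$ vertices and an initial state with the following property. With probability at least $1-N^{-1/2}$, the agents never all fire together before time*
$$
\frac r2\Bigl\lfloor\tfrac12\log_2N\Bigr\rfloor .
$$

**Proof:** Use the star whose edges go from one root to $N-1$ leaves. Put $h=r/2$ and $M=\lfloor\frac12\log_2N\rfloor$.

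Take $N$ independent runs of an isolated agent from a common state. The *pattern* of a run is the set of $m\in\{0,\dots,M-1\}$ for which it fires in $[mh,(m+1)h)$. At most $2^M$ runs have a pattern shared by no other run. By symmetry, the first run shares its pattern with another with probability at least $1-2^M/N\ge1-N^{-1/2}$.

Assign the first run to the root. Start each leaf in the state that its own run has at time $h$, and let it use that run's subsequent random choices.

Consider a leaf with the same pattern as the root. If the root fires in $[mh,(m+1)h)$, then the shifted run of the leaf fires in $[(m-1)h,mh)$. The root's pulse arrives strictly between $0$ and $r$ after that firing.

By induction over the root's firings, the leaf ignores all of them before time $Mh$ and follows its isolated run. It also fires at none of those times, because it is refractory. Averaging over the initial states of the leaves gives one deterministic initial state with the stated property. ∎

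## 5 Conclusions

With instantaneous pulses and a fixed, sufficiently small absolute refractory period, the optimal worst-case expected synchronization time of identical PCOs on rooted digraphs is $\Theta(\log N)$. One algorithm attains this order without any information about the network, and it remains globally stabilizing under a network-independent mismatch of periods. When a bound on $N$ is available, a deterministic memoryless rule suffices for global asymptotic synchronization on the same class of digraphs.

Three questions are left open: whether logarithmic time is possible under a constant mismatch of periods, how transmission delays affect the bounds, and whether the lower bound persists for agents that can listen during their refractory period.
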